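# The Critical Smoothing Exponent for Global Uniqueness of Penalized Least Squares Estimates in a Class of Nonlinear Nonparametric Regression Models

Claude

*Autonomous unpublished manuscript*

## 1 The Model

Consider observations
$$y_i=\eta(g_0;x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $x_i\in R^d$, $\eta$ is a known nonlinear functional, and $g_0$ is the true value of a vector $g=(g_1,\dots,g_r)$ of unknown functions. A penalized least squares (PLS) estimate minimizes
$$l(g)=\frac1n\sum_{i=1}^n\{y_i-\eta(g;x_i)\}^2+\sum_{j=1}^r\lambda_jJ_j(g_j) \tag{2}$$
over a closed convex set $\mathcal C$, with $0<\lambda_j\le1$. A *minimizer* is always a global one unless we call it local.

Ke and Wang (2004, Theorem 3) extended the contraction argument of Cox and O'Sullivan (1990) and O'Sullivan (1990) to this model. They showed that, with probability tending to one, the score equations have exactly one root in a shrinking ball, and that this root is close to a linear approximation. They assume that certain random remainder bounds tend to zero. Their argument does not determine which smoothing parameters are admissible, or whether the root minimizes (2).

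Later results fall into three groups. Nickl, van de Geer and Wang (2020), Rastogi, Blanchard and Mathé (2020) and Siebel (2024) obtain convergence rates for minimizers, without requiring uniqueness. Nickl and Wang (2024) establish local convexity for finite dimensional discretizations. Pázman (1984) and Cox (2020) prove almost sure uniqueness for finite dimensional parameters by perturbing the data. In our setting such a perturbation identifies only the $n$ fitted values, which do not determine the functions.

We prove uniqueness of the global minimizer, and find the exact exponent at which it can fail. Our assumptions involve the Sobolev order $s>d/2$ of the regression functions and a degree of nonlinearity $\kappa\in(0,2]$. Put
$$\gamma^*=\min\Big\{\frac{2\kappa s}{d},\ \frac{\kappa s}{d}+\frac{(1-\kappa)_+}{2}\Big\}. \tag{3}$$
Suppose that Assumptions A.1–A.3 below hold, that $\mathcal C$ is bounded (of any size), and that $\lambda_j\asymp n^{-\gamma}$ for all $j$.

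* If $\gamma<\gamma^*$, then in every such model (2) has exactly one minimizer, with probability tending to one (Theorem 2).
* If $\gamma>\gamma^*$, then in some such model it has at least two, with probability tending to one (Theorem 4).

In particular, the usual order $n^{-2s/(2s+d)}$ gives uniqueness when $\kappa>d/(2s+d)$, and may fail to when $\kappa<d/(2s+d)$. The exponent is sharp for the class, and an individual model may allow smaller $\lambda_j$. The case $\gamma=\gamma^*$ is left open.

Theorem 2 also covers smoothing parameters of different orders. It covers unbounded $\mathcal C$ under a growth condition, for comparable $\lambda_j$ of at least the usual order. Theorem 1 is a finite sample version that does not require (1) to be correct. Theorem 3 linearizes the unconstrained global minimizer with an explicit relative error when $\kappa>1$ and $\eta$ is twice continuously differentiable. No third derivative is used. Our hypotheses are direct conditions on $\eta$ over bounded sets, so they are not nested with the local hypotheses of Ke and Wang.

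The proof has two steps. For almost every response vector, all minimizers have the same fitted values. The curvature of $\eta$ therefore matters only along directions that the design does not detect, and there it is very small. No convexity of (2) is needed. Indeed, for $\kappa<1$ the criterion can have a second local minimizer arbitrarily close to the unique global one (Theorem 4(b)).

## 2 Some Assumptions

Let $\Omega\subset R^d$ be a bounded Lipschitz domain, $W=W_2^s(\Omega)$ with $s>d/2$, and $a=d/(2s)<1$. Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. In this notation a function stands for the vector of its values at the design points. Let $\lambda_-=\min_j\lambda_j$ and $\lambda_+=\max_j\lambda_j$. The smoothing parameters are nonrandom. Constants $c,C>0$ may change from line to line.

**Assumption A.1** (Observations)

(i) The $x_i$ are independent with distribution $F$, whose density on $\Omega$ lies between two positive constants. The norm of $L_2(F)$ is $\|\cdot\|_2$.

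(ii) Model (1) holds with $g_0\in\mathcal C$. The $\epsilon_i$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the design.

**Assumption A.2** (Parameter set)

(i) $\mathcal C$ is a nonempty closed convex subset of a product $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_r$ of separable Hilbert spaces, with norm $\|\cdot\|$. Each $J_j$ is a bounded nonnegative quadratic form. We write $J=\sum_jJ_j$, $J_\lambda=\sum_j\lambda_jJ_j$ and $\mathcal C_R=\{g\in\mathcal C:\|g\|\le R\}$.

(ii) The map $g\mapsto\eta(g)=\eta(g;\cdot)$ sends $\mathcal C$ into $W$, and sends weakly convergent sequences to sequences converging uniformly to the image of the limit.

(iii) For a constant $M_0$, $\|g\|^2\le M_0\{1+J(g)+\|\eta(g)\|_n^2\}$ on $\mathcal C$.

Part (iii) is automatic if $\mathcal C$ is bounded or $J^{1/2}$ is an equivalent norm. In asymptotic statements it is needed only with probability tending to one.

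For distinct $g,g'\in\mathcal C$, define
$$h=g'-g,\quad \Delta=\eta(g')-\eta(g),\quad Q=\eta\Big(\frac{g+g'}2\Big)-\frac{\eta(g)+\eta(g')}2,\quad \chi=\frac{\|\Delta\|_2}{\|h\|}. \tag{4}$$
Fix $\kappa\in(0,2]$, and put $\kappa_1=\min(\kappa,1)$ and $\kappa'=\kappa-\kappa_1$. We read $\chi^0$ as $1$.

**Assumption A.3** (Degree of nonlinearity) For every $R$ there is $M=M_R\ge1$ such that, for distinct $g,g'\in\mathcal C_R$,

(i) $\|\Delta\|_W\le M\|h\|$;

(ii) $\|h\|^2\le M\{J(h)+\|\Delta\|_2^2\}$;

(iii) $\|Q\|_2\le M\chi^\kappa\|h\|^2$ and $\|Q\|_W\le M\chi^{\kappa'}\|h\|^2$.

Part (ii) only asks that the unpenalized directions be identifiable. The first bound in (iii) is a midpoint form of the degree of nonlinearity of Hofmann and Scherzer (1994). In the scale of norms $\|\cdot\|_\alpha$ used by Ke and Wang, it follows by interpolation, with $\kappa=2(1-\alpha)$, if $\alpha<1$, $\|h\|_0\le C\|\Delta\|_2$ and $\|Q\|_2\le C\|h\|_\alpha^2$. For $\kappa\le1$, the second bound holds whenever $\eta$, as a map into $W$, has a Lipschitz derivative on bounded sets.

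**Assumption A.4** (Size of the parameter set) One of the following holds.

(i) $\mathcal C$ is bounded.

(ii) $\|\eta(g)\|_W\le M_0(1+\|g\|)^q$ on $\mathcal C$ for some $0\le q<1+2s/d$. In addition, $\lambda_+=O(\lambda_-)$ and $n^{-2s/(2s+d)}=O(\lambda_-)$.

In the following examples $m$ is an integer, each unknown function lies in $W_2^m(0,1)$, and $J_j(g_j)=\int(g_j^{(m)})^2$. Assumptions A.2(ii) and A.3(i) follow from the compact Sobolev embedding and the algebra property of $W$.

**Example 1** (Multiplicative model) Let $m\ge2$ and
$$\eta(g;u,v)=g_1(u)+e^{g_2(u)}g_3(v),\qquad \textstyle\int g_2=\int g_3=0.$$
Here $d=2$ and $s=m$. Let $\mathcal C$ be bounded, with $b(g)=\int g_3\phi\ge c$ on $\mathcal C$ for a fixed $\phi\in L_2$ of integral zero.

Integrating $\Delta$ over $v$ gives $h_1$. Integrating it against $\phi(v)$ gives $b(g')e^{g_2'}-b(g)e^{g_2}$, which controls $h_2$ after taking logarithms and centering. The formula for $\Delta$ then controls $h_3$. Thus $\|h\|_{L_2}\le C\|\Delta\|_2$, and interpolation gives $\|h\|_\infty\le C\chi^{1-1/(2m)}\|h\|$.

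The second derivative of $\eta$ is $e^{g_2}(h_2^2g_3+2h_2h_3)$. Hence $\|Q\|_2\le C\|h\|_\infty\|h\|_{L_2}$, and the Sobolev product inequality gives $\|Q\|_W\le C\|h\|_\infty\|h\|$. So A.3 holds with $\kappa=2-1/(2m)$, and $\gamma^*=m-1/4$.

**Example 2** (Monotone regression and higher integrals) Let $m,k\ge1$, let $\eta(g)$ be the $k$-fold integral of $e^g$ from $0$, and let $\mathcal C$ be bounded. Take $s=m+k$. Then
$$\|h\|_2\le C\|\Delta^{(k)}\|_2\le C\chi^{m/s}\|h\|,\qquad \|Q\|_2\le C\|h\|_2^2,\qquad \|Q\|_W\le C\|h\|^2.$$
The first bound and Young's inequality give A.3(ii), and A.3(iii) holds with $\kappa=\min(1,2m/s)$. This is below $1$ when $k>m$, but always exceeds $1/(2s+1)$.

**Example 3** (Unconstrained cubic spline with a link) Let $\mathcal C=W_2^2(0,1)$ and $\eta(g)=\phi\circ g$, where $\phi$ is smooth, $c\le\phi'\le C$ and $|\phi''|\le C$. As in Example 1, A.3 holds with $s=2$ and $\kappa=7/4$. The growth condition holds with $q=2$. Assumption A.2(iii) follows from $|g|\le C(1+|\phi\circ g|)$ and Lemma 1(a) below.

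## 3 The Design and the Fitted Values

We say that the design has *resolution* $\rho>0$ if, for all $f\in W$,
$$\|f\|_2\le2\|f\|_n+\rho\|f\|_W,\qquad \|f\|_n\le2\|f\|_2+\rho\|f\|_W. \tag{5}$$
The first lemma collects two standard facts.

**Lemma 1** *Under A.1:*

*(a) With probability tending to one, the design has resolution $\rho_n=C(\log n/n)^{s/d}$.*

*(b) There are variables $Z_n=O_p(1)$ such that $|\langle\epsilon,f\rangle_n|\le Z_nn^{-1/2}\|f\|_n^{1-a}\|f\|_W^a$ for all $f\in W$.*

[Proof] (a) Give $W$ the squared norm $\|f\|_2^2+\nu\|f\|_W^2$. Since $\|f\|_\infty\le C\|f\|_2^{1-a}\|f\|_W^a$, point evaluations have squared norm at most $D=C\nu^{-a}$. Choose $\nu$ so that $D=n/(30\log n)$.

Work on a finite dimensional subspace containing the constants. Let $k_x$ represent evaluation at $x$, and let $\Sigma=E(k_x\otimes k_x)$. Then $\operatorname{tr}\Sigma\le D$, and $1/2\le\|\Sigma\|\le1$ for large $n$. The matrices $X_i=k_{x_i}\otimes k_{x_i}-\Sigma$ are independent, symmetric and centered, with $\|X_i\|\le D$ and $\sum_iEX_i^2\le V=nD\Sigma$. For such matrices, Tropp (2015, Theorem 7.7.1), applied to both signs, gives
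$$P\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+Du/3}\Big),\qquad u\ge\|V\|^{1/2}+D/3.$$
At $u=n/2$ the right side is at most $16n^{-2}$, whatever the subspace. Let the subspaces increase to a dense union. With probability at least $1-16n^{-2}$,
$$\big|\|f\|_n^2-\|f\|_2^2\big|\le\tfrac12(\|f\|_2^2+\nu\|f\|_W^2)\qquad\text{for all }f\in W.$$
This gives (5) with $\rho=\nu^{1/2}$.

(b) The unit ball of $W$ is uniformly bounded, and its entropy in the supremum norm at radius $\delta$ is at most $C\delta^{-2a}$ (Birman and Solomjak, 1967). For a class with these properties and Gaussian errors, Lemma 8.4 of van de Geer (2000) states that $\sup_fn^{1/2}|\langle\epsilon,f\rangle_n|/\|f\|_n^{1-a}$ has a sub-Gaussian tail, with constants independent of the design. Homogeneity completes the proof. ∎

Now fix the design, and write $l(g;y)$ to show the response. For $t>0$, let $E_t$ be the set of $y\in R^n$ for which some $\hat g\in\mathcal C$ satisfies
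$$l(g;y)-l(\hat g;y)\ge t\|\eta(g)-\eta(\hat g)\|_n^2\qquad\text{for all }g\in\mathcal C. \tag{6}$$
If $y\in E_t$, all minimizers have the same fitted values, so (6) holds for each of them.

The next lemma quantifies the classical fact that nearest points are unique almost everywhere (compare Pázman, 1984). Its proof uses the contact set device from the Alexandrov–Bakelman–Pucci estimate (Caffarelli and Cabré, 1995).

**Lemma 2** *Under A.2, a minimizer exists for every $y$. Let $\mu\in R^n$, $g_*\in\mathcal C$ and $B=\|\eta(g_*)-\mu\|_n^2+J_\lambda(g_*)$. If $\epsilon\sim N(0,\sigma^2I)$ and $0<t\le1/4$, then*
$$P(\mu+\epsilon\in E_t)\ge\exp\{-nt(4+B/(2\sigma^2))\}. \tag{7}$$
*In particular, Lebesgue almost every $y$ lies in some $E_t$.*

[Proof] Let $w(g)=\eta(g)-\mu\in R^n$. For $v\in R^n$ and $0\le t\le1/4$, consider
$$l(g;v)-t\|w(g)\|_n^2=(1-t)\|w(g)\|_n^2-2\langle v-\mu,w(g)\rangle_n+J_\lambda(g)+\|v-\mu\|_n^2. \tag{8}$$
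By A.2, this functional is weakly sequentially lower semicontinuous and has bounded sublevel sets, and $\mathcal C$ is weakly closed. So it has a minimizer $g_v$. The case $t=0$ is the existence claim.

Taking weak limits of $\hat g$ in (6) shows that $E_t$ is closed. The same argument lets the design vary among those satisfying A.2(iii), so the event in (7) is jointly measurable in the design and the errors.

Let $t>0$, $z(v)=w(g_v)$ and $T(v)=v+tz(v)$. Expanding the squares shows that
$$l(g;T(v))-t\|w(g)-z(v)\|_n^2$$
differs from (8) by a term free of $g$. It is therefore minimized at $g_v$, which says that $T(v)\in E_t$.

The vector $z(v)$ is a fixed positive multiple of a subgradient of the finite convex function
$$v\mapsto\sup_g\{2\langle v-\mu,w(g)\rangle_n-(1-t)\|w(g)\|_n^2-J_\lambda(g)\}.$$
Hence $z$ is monotone. It is also Lebesgue measurable, since that function is differentiable almost everywhere. Monotonicity gives $\|T(v)-T(v')\|_n\ge\|v-v'\|_n$. Thus $T^{-1}$ is 1-Lipschitz on $T(R^n)\subset E_t$, and does not increase outer Lebesgue measure. It follows that $\int_{E_t}p\ge\int p\circ T$ for every nonnegative Borel function $p$. Taking for $p$ the density of $\mu+\epsilon$, we obtain
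$$P(\mu+\epsilon\in E_t)\ge E\exp\Big\{-\frac{nt}{2\sigma^2}\big(2\langle\epsilon,z\rangle_n+t\|z\|_n^2\big)\Big\},\qquad z=z(\mu+\epsilon).$$
Comparing $g_v$ with $g_*$ in (8) gives
$$\begin{aligned}2\langle\epsilon,z\rangle_n+t\|z\|_n^2&\le4\langle\epsilon,z\rangle_n-(1-2t)\|z\|_n^2-2\langle\epsilon,w(g_*)\rangle_n+B\\&\le8\|\epsilon\|_n^2-2\langle\epsilon,w(g_*)\rangle_n+B.\end{aligned}$$
The last expression has mean $8\sigma^2+B$, so Jensen's inequality gives (7). Letting $t\to0$ proves the final assertion. ∎

## 4 Existence and Uniqueness

We begin with a deterministic result. Like the theory of Chavent (2009), it rests on a product of residual and curvature. Here only the curvature along nearly undetected directions enters.

**Theorem 1** *Assume A.2 and A.3, and let the design have resolution $\rho$. For each $R$ there is a constant $C_R$, depending only on $R$ and $M_R$, with the following property. Let $y\in E_t$, let $\hat g\in\mathcal C_R$ be a minimizer with residual vector $\hat\epsilon=y-\eta(\hat g)$, and put*
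$$\Lambda=\rho^{2\kappa}+\sup\{|\langle\hat\epsilon,f\rangle_n|:\ \|f\|_n\le\rho^\kappa,\ \|f\|_W\le\rho^{\kappa'}\}.$$
*If $\lambda_-\ge C_R\Lambda$, then*
$$l(g)-l(\hat g)\ge\min(\lambda_-/C_R,\ t\rho^2)\,\|g-\hat g\|^2\qquad\text{for all }g\in\mathcal C_R. \tag{9}$$

[Proof] Since $1\ge\lambda_-\ge C_R\rho^{2\kappa}$, a large $C_R$ ensures $18M^3\rho^2\le1$. Let $g\ne\hat g$, use the notation (4) for the pair $(\hat g,g)$, and put $G=l(g)-l(\hat g)$. If $\|\Delta\|_n>\rho\|h\|$, then (9) follows from (6).

Suppose that $\|\Delta\|_n\le\rho\|h\|$. By (5) and A.3(i), $\chi\le3M\rho$. Then A.3(ii) gives
$$\|h\|^2\le2MJ(h). \tag{10}$$
Let $K=21M^3$. By A.3(iii), (5) and $1+\kappa'\ge\kappa$,
$$\|Q\|_W\le K\rho^{\kappa'}\|h\|^2,\qquad \|Q\|_n\le2\|Q\|_2+\rho\|Q\|_W\le K\rho^\kappa\|h\|^2. \tag{11}$$

The midpoint of $\hat g$ and $g$ belongs to $\mathcal C$ and has residual vector $\hat\epsilon-\Delta/2-Q$. The parallelogram identity gives
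$$0\le l\Big(\frac{\hat g+g}2\Big)-l(\hat g)=\frac G2-\frac{\|\Delta\|_n^2+J_\lambda(h)}4-2\langle\hat\epsilon,Q\rangle_n+\langle\Delta,Q\rangle_n+\|Q\|_n^2.$$
Use $\langle\Delta,Q\rangle_n\le\|\Delta\|_n^2/4+\|Q\|_n^2$, and then (10), (11) and $\|h\|\le2R$. This yields
$$\frac{\lambda_-\|h\|^2}{2M}\le J_\lambda(h)\le2G+8|\langle\hat\epsilon,Q\rangle_n|+8\|Q\|_n^2\le2G+(8K+32K^2R^2)\Lambda\|h\|^2.$$
If $C_R\ge4M(8K+32K^2R^2)$, then $G\ge\lambda_-\|h\|^2/(8M)$, and (9) follows. ∎

Note that $\Lambda\le\rho^{2\kappa}+\|\hat\epsilon\|_n\rho^\kappa$. So for bounded $\mathcal C$, the minimizer is unique for almost every $y$ satisfying $\lambda_-\ge C(1+\|y\|_n)\rho^\kappa$, however $y$ was generated.

Under model (1) the residuals partly cancel, and less smoothing suffices. Define
$$\lambda_n^*=\rho_n^{2\kappa}+n^{-1/2}\rho_n^{\kappa-a\kappa_1}=n^{-\gamma^*+o(1)}.$$

**Theorem 2** *Assume A.1–A.4, and suppose that*
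$$\frac{\lambda_-}{\lambda_n^*+\lambda_+^{1/2}\rho_n^\kappa}\to\infty. \tag{12}$$
*Fix $R>0$. With probability tending to one:*

*(a) The criterion (2) has exactly one minimizer $\hat g$ in $\mathcal C$.*

*(b) $l(g)-l(\hat g)\ge n^{-1-2s/d}\|g-\hat g\|^2$ for all $g\in\mathcal C_R$.*

*Condition (12) holds if $\lambda_j\asymp n^{-\gamma}$ for all $j$ and $0\le\gamma<\gamma^*$.*

[Proof] Minimizers exist by Lemma 2. We first bound them by the usual argument (van de Geer, 2000). Let $\hat g$ be any minimizer and $w=\eta(\hat g)-\eta(g_0)$. The inequality $l(\hat g)\le l(g_0)$ reads
$$\|w\|_n^2+J_\lambda(\hat g)\le2\langle\epsilon,w\rangle_n+J_\lambda(g_0).$$
By Lemma 1(b) and Young's inequality,
$$\tfrac12\|w\|_n^2+J_\lambda(\hat g)\le C\lambda_++C(Z_n^2/n)^{1/(1+a)}\|w\|_W^{2a/(1+a)}. \tag{13}$$
Under A.4(ii), we have $n^{-1/(1+a)}=O(\lambda_-)$, so (13) and A.2(iii) give
$$\|\hat g\|^2\le C+O_p(1)(1+\|\hat g\|)^{2aq/(1+a)}.$$
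The exponent on the right is less than $2$. Under either part of A.4, and uniformly over minimizers, we therefore have
$$\|\hat g\|=O_p(1),\qquad \|w\|_n=O_p(\lambda_+^{1/2}+\delta_n),\qquad\text{where }\delta_n=n^{-1/(2+2a)}. \tag{14}$$
The second bound follows from the first by A.3(i) and (13).

Take $\rho=\rho_n$ in Theorem 1. Since $\hat\epsilon=\epsilon-w$ and $\kappa(1-a)+a\kappa'=\kappa-a\kappa_1$, Lemma 1(b) and (14) give
$$\Lambda=O_p(\lambda_n^*+\lambda_+^{1/2}\rho_n^\kappa+\delta_n\rho_n^\kappa).$$
We claim that $\delta_n\rho_n^\kappa\le\lambda_n^*$ for large $n$. If $\rho_n^{\kappa_1}\le\delta_n$, then $\delta_n=n^{-1/2}\delta_n^{-a}\le n^{-1/2}\rho_n^{-a\kappa_1}$, which gives the claim. Otherwise $\kappa<1$, because $\rho_n=o(\delta_n)$, and then $\delta_n\rho_n^\kappa\le\rho_n^{2\kappa}$. Hence (12) implies $\Lambda=o_p(\lambda_-)$.

Apply Lemma 2 conditionally on the design, with $\mu=\eta(g_0)$, $g_*=g_0$ and $t=1/(n\log n)$. It gives $P(y\in E_t)\to1$. By (14), we can choose $R'\ge R$ so that, for large $n$, all minimizers lie in $\mathcal C_{R'}$ with probability as close to one as we wish. Theorem 1 then applies on $\mathcal C_{R'}$. For large $n$,
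$$\lambda_-/C_{R'}\ge n^{-1/2}\rho_n^2\ge t\rho_n^2\ge n^{-1-2s/d},$$
so (9) gives (a) and (b).

Finally, if $\lambda_j\asymp n^{-\gamma}$ with $\gamma<\gamma^*$, then $\lambda_n^*=o(\lambda_-)$ and $\lambda_+^{1/2}\rho_n^\kappa\le(\lambda_+\lambda_n^*)^{1/2}=o(\lambda_-)$. ∎

We next give the counterpart of part (b) of Ke and Wang's theorem. The expansion is centered at $g_0$ and concerns the global minimizer. Write $\lambda=\lambda_-$ and $A=D\eta(g_0)$. Let $\bar g$ minimize the linearized criterion
$$\|y-\eta(g_0)-A(g-g_0)\|_n^2+J_\lambda(g),$$
and put $\|k\|_\lambda^2=\|Ak\|_2^2+\lambda\|k\|^2$.

**Theorem 3** *Assume A.1–A.3 and A.4(ii), with $\mathcal C=\mathcal H$, $\kappa>1$ and $\lambda\to0$. Let $\eta:\mathcal H\to W$ be twice continuously Fréchet differentiable. Then $\hat g$ and $\bar g$ exist and are unique with probability tending to one, and*
$$\|\hat g-\bar g\|_\lambda=O_p(\lambda^{(\kappa-1)/2})\,\|\bar g-g_0\|_\lambda.$$

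[Proof] Since $\gamma^*>s/d>2s/(2s+d)$, condition (12) holds and Theorem 2 applies. Also $\rho_n^2=o(\lambda)$. By (14), we may work on the event that $\hat g$ lies in a fixed large ball and (5) holds.

Letting $g'\to g=g_0$ along a line in A.3 gives $\|Ak\|_W\le M\|k\|$ and $\|k\|^2\le M\{J(k)+\|Ak\|_2^2\}$. With (5), these give, for large $n$,
$$\|k\|_\lambda^2\le C\{\|Ak\|_n^2+J_\lambda(k)\},\qquad \|Ak\|_n\le C\|k\|_\lambda. \tag{15}$$
In particular $\bar g$ exists and is unique.

Put $h=\hat g-g_0$ and $g_\tau=g_0+\tau h$ for $0\le\tau\le1$. Define $N_\tau(k)^2=\|D\eta(g_\tau)k\|_2^2+\lambda\|k\|^2$. Consider a subsegment of $[g_0,\hat g]$ of length $L$, with ratio $\chi$ as in (4). On its two halves the increments of $\eta$ are $\Delta/2\pm Q$. Their ratios are thus at most
$$\chi+2M\chi^\kappa L\le\chi(1+CL),$$
because $\chi$ is bounded and $\kappa>1$. Bisecting repeatedly and passing to the limit gives $\|D\eta(g_\tau)h\|_2\le C\|\eta(\hat g)-\eta(g_0)\|_2$ for every $\tau$. By (5) and (14),
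$$\sup_\tau N_\tau(h)=O_p(\lambda^{1/2}). \tag{16}$$

For $f\in W$ write $[f]=\|f\|_2+\lambda^{1/2}\|f\|_W$. Apply A.3(iii) to the pair $g_\tau\pm uk$ and let $u\to0$. This gives $[D^2\eta(g_\tau)(k,k)]\le C\lambda^{\kappa/2-1}N_\tau(k)^2$. By polarization,
$$[D^2\eta(g_\tau)(h,k)]\le C\lambda^{\kappa/2-1}N_\tau(h)N_\tau(k). \tag{17}$$
Integrating (17) in $\tau$ and using (16) shows that $\sup_\tau N_\tau(k)\le N_0(k)+o_p(1)\sup_\tau N_\tau(k)$, uniformly in $k$. With probability tending to one, $N_\tau(k)\le2\|k\|_\lambda$ for all $\tau$ and $k$. Integrating (17) again gives
$$[(D\eta(g_\tau)-A)k]\le C\lambda^{\kappa/2-1}\|h\|_\lambda\|k\|_\lambda. \tag{18}$$

By (5), $\|f\|_n\le2[f]$. Since $n^{-1/2}\lambda^{-a/2}=O(\lambda^{1/2})$, Lemma 1(b) and (14) give
$$|\langle\hat\epsilon,f\rangle_n|\le O_p(\lambda^{1/2})[f]\qquad\text{uniformly in }f\in W. \tag{19}$$
The remainder $e=\eta(\hat g)-\eta(g_0)-Ah$ equals $\int_0^1(D\eta(g_\tau)-A)h\,d\tau$. By (16) and (18), $\|e\|_n\le O_p(\lambda^{(\kappa-1)/2})\|h\|_\lambda$.

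Subtract the score equations of $\hat g$ and $\bar g$ in the direction $k=\hat g-\bar g$:
$$\|Ak\|_n^2+J_\lambda(k)=\langle\hat\epsilon,(D\eta(\hat g)-A)k\rangle_n-\langle e,Ak\rangle_n.$$
Now (15), (18) and (19) give $\|k\|_\lambda\le O_p(\lambda^{(\kappa-1)/2})\|h\|_\lambda$. The result follows from $\|h\|_\lambda\le\|k\|_\lambda+\|\bar g-g_0\|_\lambda$ and $\lambda\to0$. ∎

## 5 Nonuniqueness

This section shows that (3) cannot be improved. The models do not depend on $n$ or $\gamma$, and are correctly specified. They have $r=2$, a uniform design on $(0,1)^d$ and a bounded parameter set. We take $\lambda_1=\lambda_2=\lambda=n^{-\gamma}$.

**Theorem 4** *Let $d\ge1$, $s>d/2$ and $0<\kappa\le2$.*

*(a) There is a model satisfying A.1–A.3 and A.4(i) in which, for every $\gamma>\gamma^*$, the criterion has at least two minimizers with probability tending to one.*

*(b) If $\kappa<1$, there is a model satisfying the same assumptions in which, for every $0<\gamma<1$, the following holds with probability tending to one. There are a minimizer $\hat g$ and a local minimizer $\tilde g\ne\hat g$ with $\|\tilde g-\hat g\|=o(1)$ and $l(\tilde g)-l(\hat g)=o(\lambda)$, and $l$ is not convex on the segment between them.*

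[Proof] We give a common construction and then two instances of it.

*The construction.* Fix a nonzero smooth function with compact support in the open unit cube. The *bump* of a cube is the translated and rescaled copy of this function with unit $L_2$ norm. If $\psi_k$ are the bumps of disjoint cubes of side $\ell\le1$, then
$$\Big\|\sum_kv_k\psi_k\Big\|_2=|v|,\qquad\Big\|\sum_kv_k\psi_k\Big\|_W\le C\ell^{-s}|v|, \tag{20}$$
where $|v|$ is the Euclidean norm. This is immediate for integer $s$, and follows for other $s$ from the interpolation inequality.

Choose disjoint open cubes $U_j,V_j\subset(0,1)^d$ of side $j^{-2}/4$, for $j\ge1$. Divide $U_j$ into $2^{jd}$ cubes of side $\ell_j=2^{-j}j^{-2}/4$, with bumps $\psi_{j0},\psi_{j1},\dots$. Put $b_j=\ell_j^s/j$.

The parameter consists of blocks $(\theta_j,\xi_j)\in R\times R^{m_j}$, where $m_j<2^{jd}$. Its two components are the square summable sequences $g_1=(\theta_j)$ and $g_2=(\xi_j)$, and $J(g)=\|g\|^2$. Let $\mathcal C=\prod_j\mathcal B_j$, where $\mathcal B_j$ is a closed box centered at zero with diameter $O(1/j)$. Then $\mathcal C$ is compact and convex. Set
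$$\eta(g)=\sum_jb_j\Big(\theta_j\psi_{j0}+\sum_{k=1}^{m_j}\xi_{jk}\psi_{jk}\Big)+\sum_jS_j(\theta_j,\xi_j).$$
Here $S_j$ is a polynomial map into functions supported in $V_j$, with $S_j(0)=0$. We require that on $\mathcal B_j$ its derivatives satisfy
$$\|DS_j\|_W\le C/j,\qquad\|D^2S_j\|_2\le Cb_j^\kappa,\qquad\|D^2S_j\|_W\le Cb_j^{\kappa'}, \tag{21}$$
in the corresponding operator norms.

We check the assumptions. Let $h_{(j)}$ be the $j$th block of $h$. By (20) and (21),
$$\|\Delta\|_W\le C\sum_j|h_{(j)}|/j\le C\|h\|.$$
This is A.3(i), and with the compactness of $\mathcal C$ it gives A.2. Assumption A.3(ii) is trivial. Restricting $\Delta$ to $\bigcup_jU_j$ gives $\|\Delta\|_2^2\ge\sum_jb_j^2|h_{(j)}|^2$. By Hölder's inequality,
$$\|Q\|_2\le C\sum_jb_j^\kappa|h_{(j)}|^2\le C\chi^\kappa\|h\|^2.$$
The same argument with $\kappa'$ bounds $\|Q\|_W$. Thus A.3(iii) holds.

The supports are disjoint, so $l$ is a constant plus a sum of terms that each involve one block. Call a coordinate *hidden* if the cube of its bump $\psi_{jk}$ contains no design point. For $j=\lceil d^{-1}\log_2n\rceil$, a given coordinate of block $j$ is hidden except with probability at most $n\ell_j^d\to0$. In both models below $S_j$ is even in $\theta_j$, so $l$ is even in $\theta_j$ when that coordinate is hidden. For (a) it therefore suffices to show that, with probability tending to one, no minimizer has $\theta_j=0$ for this $j$.

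*Model I, for $\kappa<1$.* Let $m_j=1$ and $\mathcal B_j=[-2/j,2/j]^2$. With $w_j$ the bump of $V_j$, put
$$S_j(\theta,\xi)=b_j^\kappa(\xi/j+\theta^2)w_j.$$
The bounds (21) hold because $b_j^\kappa j^{2s}$ is bounded. The true blocks are $(0,1/j)$. Up to a constant, the $j$th term of $l$ is
$$f(\theta,\xi)=\beta(\xi/j+\theta^2-z)^2+\lambda(\theta^2+\xi^2)+\Pi(\theta,\xi),$$
where
$$\beta=b_j^{2\kappa}\|w_j\|_n^2,\qquad z=j^{-2}+\frac{\langle\epsilon,w_j\rangle_n}{b_j^\kappa\|w_j\|_n^2},\qquad \Pi=\|u\|_n^2-2\langle\epsilon,u\rangle_n,$$
and $u=b_j\{\theta\psi_{j0}+(\xi-1/j)\psi_{j1}\}$.

Take $j=\lceil(\tau/s)\log_2n\rceil$, so that $b_j=n^{-\tau+o(1)}$. We choose $\tau$ in one of two ways.

* For (a) with $\kappa\le d/(2s+d)$, we have $\gamma^*=2\kappa s/d$. Take $\tau=s/d$. With probability tending to one both coordinates are hidden, and then $\Pi=0$.
* For (b), take $\gamma/2<\tau<\gamma/(2\kappa)$. Then $\sup_{\mathcal B_j}|\Pi|=O_p(b_j^2+b_jn^{-1/2})=o_p(\lambda j^{-2})$, because $\gamma<1$.

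In both cases $2\kappa\tau<\min(1,\gamma)$. Also $\|w_j\|_n^2\to1$ in probability, since its variance is $O(j^{2d}/n)$. Hence $z=j^{-2}\{1+o_p(1)\}$ and $\lambda j^2/\beta=o_p(1)$. Minimizing a quadratic in $\xi$ gives
$$\min_\xi f(0,\xi)\ge\frac{\lambda j^2z^2}{1+\lambda j^2/\beta}-\sup_{\mathcal B_j}|\Pi|=\lambda j^{-2}\{1+o_p(1)\}.$$
On the other hand, consider the two points $\xi=1/(2j)$, $\theta=\pm\{z-1/(2j^2)\}^{1/2}$. They lie in $\mathcal B_j$ with probability tending to one, and at both of them
$$f=\lambda j^{-2}\{3/4+o_p(1)\}.$$
So the minimum of $f$ over each of the halves $\theta\ge0$ and $\theta\le0$ of $\mathcal B_j$ is strictly below every value on $\theta=0$. This proves (a) for $\kappa\le d/(2s+d)$.

For (b), take a minimizing point in each half, and complete both by the same minimizers of the other blocks. This gives two local minimizers of $l$, at least one of which is global. Their distance is $O(1/j)$ and their criterion values differ by $O(\lambda j^{-2})$. The segment between them crosses $\theta_j=0$, where $l$ exceeds both values. This proves (b).

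*Model II, for $\kappa>d/(2s+d)$.* In this range
$$\kappa s/d>(1-\kappa_1)/2,\qquad\gamma^*=\kappa s/d+(1-\kappa_1)/2. \tag{22}$$
Let $m_j=2^{d\lfloor\kappa_1(j-1)\rfloor}$, and divide $V_j$ into $m_j$ equal cubes with bumps $w_{jk}$. Put
$$\mathcal B_j=\{|\theta|\le j^{-1},\ \max_k|\xi_k|\le j^{-1}m_j^{-1/2}\},\qquad S_j(\theta,\xi)=j^{1-2s}b_j^\kappa\,\theta^2\sum_k\xi_kw_{jk}.$$
On $\mathcal B_j$, the map $(\theta,\xi)\mapsto j\theta^2\xi$ has first derivative $O(1/j)$ and second derivative $O(1)$. By (20), $\|\sum_kv_kw_{jk}\|_W\le Cj^{2s}b_j^{-\kappa_1}|v|$. So (21) holds. The true parameter is $g_0=0$.

Take $j=\lceil d^{-1}\log_2n\rceil$, and write $m=m_j=n^{\kappa_1+o(1)}$. Define
$$X_k=\sum_i\epsilon_iw_{jk}(x_i),\qquad Y=\frac1{n\sqrt m}\sum_{k=1}^m|X_k|.$$
Let $Y'$ be the part of $Y$ contributed by those $k$ for which $\xi_{jk}$ is not hidden. We claim that, with probability tending to one,
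$$Y-2Y'\ge\tfrac12EY\ge n^{-(1-\kappa_1)/2+o(1)}. \tag{23}$$

Each small cube in $V_j$ has volume $p\asymp j^{-2d}/m$. We have $EX_k^2=n\sigma^2$ and $EX_k^4\le C(n^2+n/p)$. By Hölder's inequality,
$$E|X_k|\ge(EX_k^2)^{3/2}(EX_k^4)^{-1/2}\ge c\min(n^{1/2},np^{1/2}).$$
Thus $EY\ge c\min\{(m/n)^{1/2},j^{-d}\}$, which is the second inequality in (23).

Removing observation $i$ changes $Y$ by at most $n^{-1}m^{-1/2}|\epsilon_i|\sum_k|w_{jk}(x_i)|$, whose second moment is $\sigma^2/n^2$. The Efron–Stein inequality gives $\operatorname{Var}Y\le C/n=o\{(EY)^2\}$.

If $x_i$ lies in the cube of $\psi_{jk}$, it contributes nothing to $X_k$. Deleting a summand from $X_k$ does not increase $E|X_k|$, by Jensen's inequality. A union bound over $i$ therefore gives $EY'\le n\ell_j^d\,EY=o(EY)$. The inequalities of Chebyshev and Markov now prove (23).

Suppose that (23) holds, that $\theta_j$ is hidden, and that some minimizer has $\theta_j=0$. Its fitted function vanishes on $V_j$. Change $\theta_j$ to $1/j$, change each hidden $\xi_{jk}$ to $\operatorname{sign}(X_k)/(j\sqrt m)$, and keep all other coordinates. The fitted values outside $V_j$ are unchanged. On $V_j$ the fitted function becomes
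$$\omega\,m^{-1/2}\sum_ku_kw_{jk},\qquad\omega=j^{-2-2s}b_j^\kappa=n^{-\kappa s/d+o(1)},$$
where $|u_k|\le1$, and $u_k=\operatorname{sign}(X_k)$ for the hidden coordinates. This function is bounded by $C\omega j^d$, and the penalty increases by at most $2\lambda$. So the change in $l$ is at most
$$-2\omega(Y-2Y')+C\omega^2j^{2d}+2\lambda\le-n^{-\gamma^*+o(1)}+n^{-2\kappa s/d+o(1)}+2n^{-\gamma}.$$
By (22) and $\gamma>\gamma^*$, this is negative for large $n$, which contradicts minimality. Part (a) is now proved for every $\kappa$. ∎
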